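\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{expl}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sm}{\mathbb S^m}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\toD}{\rightarrow_{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Modulation-aware Tests on Spheres at and near Smeariness}
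\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pal's modulation-aware test for a Fr\'echet mean on $\Sm$ standardizes the sample mean with a plug-in Hessian. Its statistic $T_n$ is known to be asymptotically $\chi^2_m$ under support conditions that make the population Hessian positive definite. The plug-in Hessian stays invertible when the population Hessian does not, so the test returns an answer however large the variance modulation is. This paper determines how much modulation the test can correct.

We first show that, under cut-locus avoidance, $T_n$ has a $\chi^2_m$ limit \emph{if and only if} the population Hessian is nonsingular. Under smeariness with exponent $\kappa$, the limit is $(\kappa-1)^2\chi^2_m$. Under directional smeariness, the outcome depends on how the valley of the Fr\'echet function bends. In the least degenerate case $T_n$ grows like $n^{1/3}$, and a true null hypothesis is rejected with probability tending to one. On $\mathbb S^2$ the classification is complete under cut-locus avoidance: a nominal $5\%$ test has asymptotic size either $5\%$ or more than $46\%$.

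We then prove a sharp threshold in the finite sample smeary regime. The test is uniformly calibrated while the modulation is $o(\sqrt n)$, and it is not when the modulation may reach $c\sqrt n$, for any $c>0$. The failure occurs in every dimension $m\ge2$, for smooth densities supported in caps arbitrarily close to a hemisphere.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Fr\'echet means and the Hessian-corrected statistic}

Let $X,X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on the unit sphere $\Sm$, $m\ge2$, and let $d$ be the geodesic distance. Put
\[
F_\mu(p):=\E[d^2(p,X)],\qquad F_n(p):=\frac1n\sum_{i=1}^n d^2(p,X_i).
\]
We work under the null hypothesis that the north pole $N$ is the Fr\'echet mean, that is, the unique minimizer of $F_\mu$. Let $\hat\mu_n$ be a measurable minimizer of $F_n$, and write
\[
U_n:=\log_N\hat\mu_n,\quad
\Phi(u):=F_\mu(\exp_Nu)-F_\mu(N),\quad
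H:=D^2\Phi(0),\quad
\Sigma:=\operatorname{Cov}(\log_NX).
\]
In the classical regime of \citet{BP}, $H$ is positive definite and $\sqrt n\,U_n\toD\mathcal N(0,4H^{-1}\Sigma H^{-1})$.

\citet{PalA} estimates this covariance by explicit formulas. With $\log_{\hat\mu_n}X_i=R_i\Theta_i$ in polar form, his estimators are
\[
H_n:=\frac2n\sum_{i=1}^n\Bigl[R_i\cot R_i\,I_m+(1-R_i\cot R_i)\Theta_i\Theta_i^T\Bigr],
\qquad
\Sigma_n:=\frac1n\sum_{i=1}^nR_i^2\,\Theta_i\Theta_i^T .
\]
Here $H_n$ is the Riemannian Hessian of $F_n$ at $\hat\mu_n$. The \emph{modulation-aware test} rejects when
\begin{equation}\label{eq:T}
\boxed{T_n:=\frac n4\,U_n^TH_n\Sigma_n^{-1}H_nU_n}
\end{equation}
exceeds $\chi^2_{m,1-\alpha}$. We set $T_n:=0$ if \eqref{eq:T} is undefined. Throughout, tangent spaces are identified by parallel transport along the geodesics from $N$. With this frame, rejection has an intrinsic meaning: the Wald confidence ellipsoid in $T_{\hat\mu_n}\Sm$ misses $\log_{\hat\mu_n}N$.

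Theorem~7.5 of \citet{PalA} gives $T_n\toD\chi^2_m$ when $\mu$ is supported in a cap of radius less than $\pi/2$ about $N$. Multisample versions on manifolds are developed in \citet{PalC}.

\subsection{Variance modulation, smeariness, and the calibration question}

We use the following terminology; see \citet{Pennec}, \citet{HEH} and \citet{PalA}.

\begin{definition}[\textbf{Modulation and smeariness}]
The \emph{variance modulation} of $\mu$ at sample size $n$ is
\[
m_n=m_n(\mu):=\frac{n\,\E[d^2(\hat\mu_n,N)]}{F_\mu(N)}.
\]
The law $\mu$ is \emph{Type~I finite sample smeary} (FSS) if $(m_n)$ is bounded and $\liminf m_n>1$. It is \emph{smeary with exponent $\kappa$} if the Taylor series of $\Phi$ starts with a positive definite form of degree $\kappa>2$. Following \citet{PalB}, it is \emph{directionally smeary} if $0<\operatorname{rank}H<m$.
\end{definition}

The Hessian correction is meant for laws with large modulation, and at a smeary law the modulation is unbounded. Nothing in the computation of $T_n$ breaks down there, since for absolutely continuous laws $H_n$ is almost surely invertible (Lemma~\ref{lem:inv}). One might even hope that the test adapts, because $H_n$ becomes small in just those directions in which $U_n$ becomes large. We therefore ask:
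\begin{quote}
\emph{How much modulation can the modulation-aware test correct, and what does it do beyond that point?}
\end{quote}

\subsection{Main results and contribution}

Our first result is a converse to the $\chi^2$ limit theorem. Theorem~\ref{thm:iff} shows that, whenever $\Phi$ is real-analytic near $0$,
\[
T_n\toD\chi^2_m\quad\Longleftrightarrow\quad H\text{ is nonsingular}.
\]
Analyticity is automatic if $\mu$ vanishes near the cut locus $\{-N\}$. No assumption is made on the type of the singularity, and no limit theorem for $\hat\mu_n$ is needed.

The second result identifies the limits which replace $\chi^2_m$. By Theorem~\ref{thm:limit}, under smeariness with exponent $\kappa$,
\[
T_n\toD(\kappa-1)^2\chi^2_m .
\]
Thus the plug-in Hessian removes both the slow rate and the non-Gaussian shape of $\hat\mu_n$, but it misses by a constant that depends only on $\kappa$. Directional smeariness can be much worse. Suppose that the valley of $\Phi$ leaves $\ker H$ at order $j$, and that $\Phi$ grows along the valley at order $\kappa$. Then $T_n$ is tight if $j\ge\kappa-1$, and otherwise it diverges at the exact rate $n^{1-j/(\kappa-1)}$. On $\mathbb S^2$ these results cover every density with a unique mean that avoids the cut locus (Corollary~\ref{cor:S2}).

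The third result concerns laws that are only finite sample smeary. Theorem~\ref{thm:threshold} shows that the test is uniformly calibrated under the condition
\[
m_n=o(\sqrt n),
\]
and that this condition is sharp. If the modulation may be of larger order than $\sqrt n$, the worst-case size tends to one. In the worst case, therefore, the sample size must be large compared with the \emph{square} of the modulation.

Finally, Proposition~\ref{prop:two} shows that the two-sample statistic can fail in the opposite direction: it tends to zero when the two groups have different exponents.

Earlier work on smeariness describes the sample mean itself \citep{EH,Nak}, or the failure of the test that ignores the Hessian \citep{HEH,EHH}. \citet{PalB} warns that Hessian-corrected procedures may fail when $H$ degenerates, and finds the support radii that exclude degeneracy. To our knowledge, the behavior of the corrected statistic at and near a degenerate Hessian has not been determined before. Related results on Wald statistics in other models are discussed in Remark~\ref{rem:wald}. The dimension $m$ is fixed in all our limit theorems.

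\subsection{Organization of the paper}

Section~\ref{sec:exp} reduces $T_n$ to a deterministic function of $U_n$. Section~\ref{sec:iff} characterizes the $\chi^2$ limit, and Section~\ref{sec:limit} derives the limit laws under smeariness. Section~\ref{sec:ex} constructs directionally smeary laws just beyond a hemisphere and treats $\mathbb S^2$. These laws are used in Section~\ref{sec:threshold} to prove that the modulation threshold is sharp. Section~\ref{sec:two} concerns two samples, and Appendix~\ref{app} contains two auxiliary facts.

\section{Setup and expansion of the Hessian-corrected statistic}\label{sec:exp}

This section shows that $T_n$ is governed by $D^2\Phi(U_n)U_n$, whereas the asymptotically Gaussian quantity is $\nabla\Phi(U_n)$. All later results come from comparing these two vectors. The standard smeary examples have positive density at $-N$, so we allow this.

\begin{assumption}[\textbf{Bounded density near the cut locus}]\label{ass:A}
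The point $N$ is the unique Fr\'echet mean of $\mu$. For some $K\ge2$, the restriction of $\mu$ to $B(-N;2/K)$ has a density bounded by $K$, and $\Sigma\succeq K^{-1}I_m$.
\end{assumption}

Put $\cB:=\{u\in T_N\Sm:\|u\|\le1/K\}$ and
\[
Z_n:=\frac2{\sqrt n}\sum_{i=1}^n\log_NX_i,\qquad
W_n:=\sqrt n\,D^2\Phi(U_n)U_n,\qquad
\|z\|_*^2:=z^T(4\Sigma)^{-1}z .
\]
In this section the constants $C$ depend only on $m$ and $K$.

\subsection{Observations near the antipode of the sample mean}

The summands of $H_n$ blow up as $R_i\to\pi$, and $\hat\mu_n$ depends on the data. The next lemma controls this. It uses the two-point monotonicity inequality of optimal transport, which \citet{DL} used to keep transport maps on the sphere away from the cut locus.

\begin{lemma}[\textbf{Antipodal separation}]\label{lem:sep}
Let $X_1,\dots,X_n$ be independent, with possibly different laws, each having density at most $K$ on $B(-N;2/K)$. For $0<\delta<1/K$,
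\[
\Pp\Bigl(U_n\in\cB,\ \min_i d(X_i,-\hat\mu_n)\le\delta\Bigr)\le Cn\delta^m .
\]
\end{lemma}

\begin{proof}
Condition on $X_2,\dots,X_n$. Let $S$ be the closed set of points $x$ for which some minimizer $p$ of $d^2(\cdot,x)+\sum_{i\ge2}d^2(\cdot,X_i)$ satisfies $d(x,-p)\le\delta$. Take $x,x'\in S$, with corresponding minimizers $p,p'$. Adding the two minimality inequalities gives
\[
d^2(p',x)+d^2(p,x')\ge d^2(p,x)+d^2(p',x')\ge2(\pi-\delta)^2 .
\]
So one of the distances on the left, say $d(p',x)$, is at least $\pi-\delta$. Then both $x$ and $x'$ lie within $\delta$ of $-p'$. Hence $S$ has diameter at most $2\delta$.

If $U_n\in\cB$ and $d(X_1,-\hat\mu_n)\le\delta$, then $X_1\in S\cap B(-N;2/K)$. This has conditional probability at most $C\delta^m$. The same bound holds for every index, and we sum over the indices.
\end{proof}

\subsection{Reduction to the population Fr\'echet function}

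\begin{proposition}[\textbf{Expansion of the statistic}]\label{prop:exp}
Let $\mu$, which may depend on $n$, satisfy Assumption~\ref{ass:A} with a fixed $K$. Then $\Phi\in C^2(\cB)$ and $(4\Sigma)^{-1/2}Z_n\toD\mathcal N(0,I_m)$. Moreover:
\begin{enumerate}
\item Suppose $U_n=\op(1)$. There are random $C^2$ functions $Q_n$ with $Q_n(0)=0$, $\nabla Q_n(0)=0$ and $\sup_\cB\|D^2Q_n\|=\Op(\log^2n)$ such that, with probability tending to one, $U_n$ minimizes
\[
\Phi_n(u):=\Phi(u)-n^{-1/2}\ip{Z_n}{u}+n^{-1/2}Q_n(u)
\]
over $\cB$, and $F_n\circ\exp_N-\Phi_n$ is constant near $U_n$.
\item Suppose $\|U_n\|\log^2n=\op(1)$. Then $\Sigma_n-\Sigma=\op(1)$ and
\begin{equation}\label{eq:main}
\boxed{\sqrt n\,\nabla\Phi(U_n)=Z_n+\op(1),\qquad
T_n^{1/2}=(1+\op(1))\|W_n\|_*+\op(1).}
\end{equation}
\item Suppose $\mu$ is fixed and $\Phi(u)\ge c\|u\|^\kappa$ near $0$, with $c>0$ and $\kappa\ge2$. Then $U_n=\Op(n^{-1/(2\kappa-2)})$, so that (1) and (2) apply.
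\end{enumerate}
\end{proposition}

\begin{proof}
Write $s=s(u,x):=d(\exp_Nu,-x)$, so that $g(u,x):=d^2(\exp_Nu,x)=(\pi-s)^2$. Choose a smooth function $\zeta$ on $[0,\infty)$ with $0\le\zeta(t)\le t$, with $\zeta(t)=0$ for $t\le1/2$, and with $\zeta(t)=t$ for $t\ge1$. For small $\delta>0$ set
\[
g_\delta(u,x):=\bigl(\pi-\delta\zeta(s/\delta)\bigr)^2 .
\]
Then $g_\delta$ is smooth, $g_\delta\ge g$, and $g_\delta=g$ where $s\ge\delta$. For $s\le1$ we have $\|D_u^is\|\le Cs^{1-i}$, and for $s\ge1$ the function $g$ is smooth. Hence, for $u\in\cB$ and $i=1,2,3$,
\[
\|D_u^ig\|\le Cs^{1-i},\qquad \|D_u^ig_\delta\|\le C\max(s,\delta)^{1-i}.
\]
Assumption~\ref{ass:A} and $m\ge2$ give $\Pp(s(u,X)\le t)\le Ct^2$ for all $t>0$. Therefore, uniformly on $\cB$,
\begin{equation}\label{eq:mom}
\E\|D_u^2g_\delta\|^2\le C\log(1/\delta),\qquad
\E\|D_u^ig_\delta-D_u^ig\|\le C\delta\quad(i=0,1,2).
\end{equation}
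Letting $\delta\to0$ shows that $\Phi\in C^2(\cB)$, with $D^i\Phi=\E D_u^ig$ for $i=1,2$. In particular $\E\log_NX=-\frac12\nabla\Phi(0)=0$, and the Lindeberg theorem gives the limit of $Z_n$.

\textbf{Proof of (1).} Take $\delta:=n^{-1/2}/\log n$, and put
\[
\widetilde\Phi_n(u):=\frac1n\sum_{i=1}^n\bigl(g_\delta(u,X_i)-g_\delta(0,X_i)\bigr),\qquad
Q_n(u):=\sqrt n\bigl(\widetilde\Phi_n(u)-\Phi(u)-\ip{\nabla\widetilde\Phi_n(0)}{u}\bigr).
\]
Fix $u$. By Bernstein's inequality, applied to each entry, and \eqref{eq:mom},
\[
\|D^2\widetilde\Phi_n(u)-\E D^2\widetilde\Phi_n(u)\|
\le C\Bigl(\frac{\log n}{\sqrt n}+\frac{\log n}{n\delta}\Bigr)
\le\frac{C\log^2n}{\sqrt n}
\]
outside an event of probability $O(n^{-2m-1})$. Take a union bound over an $n^{-2}$-net of $\cB$, and use $\|D_u^3g_\delta\|\le C\delta^{-2}$ between net points. The bias is at most $C\delta$ by \eqref{eq:mom}. This proves the bound on $D^2Q_n$.

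Since $n\delta^m\to0$, the density bound and Lemma~\ref{lem:sep} show that, with probability tending to one, no observation lies within $\delta$ of $-N$ or of $-\hat\mu_n$. The first property gives $\sqrt n\,\nabla\widetilde\Phi_n(0)=-Z_n$, so $\widetilde\Phi_n=\Phi_n$. The second gives $g_\delta(\cdot,X_i)=g(\cdot,X_i)$ near $U_n$ for every $i$. As $g_\delta\ge g$ everywhere, $U_n$ also minimizes $\Phi_n$.

\textbf{Proof of (2).} The first formula in \eqref{eq:main} follows from $\nabla\Phi_n(U_n)=0$ and $\nabla Q_n(U_n)=\op(1)$.

Fix $t>0$. As $p\to N$, we have $\log_px\to\log_Nx$ uniformly on $\{d(x,-N)\ge t\}$. The remaining observations form an expected fraction at most $Ct^2$ of the sample, and all logarithms have norm at most $\pi$. Letting $t\downarrow0$ and using the law of large numbers gives $\Sigma_n-\Sigma=\op(1)$.

Let $L_n$ be the differential of $\exp_N$ at $U_n$. In the parallel frame, $L_nU_n=U_n$ and $L_n=I_m+\op(1)$. Since $\hat\mu_n$ is a critical point of $F_n$, part (1) gives
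\begin{equation}\label{eq:LHL}
L_n^TH_nL_n=D^2\Phi(U_n)+n^{-1/2}D^2Q_n(U_n).
\end{equation}
Hence $\sqrt n\,H_nU_n=(L_n^T)^{-1}(W_n+\op(1))$, which proves the second formula.

\textbf{Proof of (3).} We have $U_n=\op(1)$ by \citet{Ziezold}. The inequality $\Phi_n(U_n)\le\Phi_n(0)$ then gives
\[
c\|U_n\|^{\kappa-1}\le n^{-1/2}\bigl(\|Z_n\|+\Op(\log^2n)\|U_n\|\bigr).
\]
This first yields $\|U_n\|\log^2n=\op(1)$, and then the stated rate.
\end{proof}

\begin{remark}[\textbf{Gaussian fluctuations of the gradient}]
The first formula in \eqref{eq:main} is not new in substance. It underlies the smeary central limit theorem of \citet{EH}; see also \citet{Nak}. The point of Proposition~\ref{prop:exp} is the second formula, which requires control of the empirical Hessian at the random point $\hat\mu_n$.
\end{remark}

\section{Characterization of the \texorpdfstring{$\chi^2$}{chi-square} limit}\label{sec:iff}

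This section proves that no singular analytic Fr\'echet function is compatible with a $\chi^2_m$ limit. If $\Phi$ were homogeneous of degree $\kappa$, Euler's identity would give $D^2\Phi(u)u=(\kappa-1)\nabla\Phi(u)$. We show that one component of this identity survives for every analytic $\Phi$, in a region that the sample mean visits with positive probability.

The function $\Phi$ is real-analytic near $0$ whenever $\mu$ has a constant density $c\ge0$ near $-N$. Indeed, the volume measure has a constant Fr\'echet function, the signed measure $\mu-c\operatorname{vol}$ vanishes near $-N$, and $\arccos^2$ extends holomorphically to a neighborhood of $(-1,1]$. Cut-locus avoidance is the case $c=0$.

We use two standard facts \citep{Hironaka,BM}. Bounded subanalytic sets are stable under projections and set differences. If $0$ lies in the closure of a subanalytic set $E$, there is a real-analytic arc $u(s)$ with $u(0)=0$ and $u(s)\in E$ for small $s>0$ (the curve selection lemma).

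\begin{lemma}[\textbf{The flattest direction}]\label{lem:flat}
Let $\Phi$ be real-analytic near $0\in\mathbb R^m$, with $\Phi(0)=0$ and $\Phi>0$ elsewhere. For small $r>0$, the function $\varphi(r):=\min_{\|v\|=r}\Phi(v)$ is continuous and strictly increasing. There are minimizers $v(r)$, a unit vector $e$, a rational number $\kappa$ and $c>0$ such that
\[
v(r)=r(e+o(1)),\qquad \varphi(r)=cr^\kappa(1+o(1))\qquad(r\downarrow0).
\]
If $D^2\Phi(0)$ is singular, then $\kappa\ge4$.
\end{lemma}

\begin{proof}
In a small ball, the set $\{u\ne0:\Phi(u)=\varphi(\|u\|)\}$ is subanalytic. Indeed, it is obtained by removing the origin and the projection of $\{(u,v):\|u\|=\|v\|,\ \Phi(v)<\Phi(u)\}$. Select an arc $u(s)$ in it. The functions $\|u(s)\|^2$ and $\Phi(u(s))$ are analytic, vanish at $0$, and are positive for $s>0$. So both are strictly increasing for small $s>0$. Reparametrizing the arc by $r=\|u(s)\|$ gives the expansions.

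On a line in $\ker D^2\Phi(0)$ the quadratic term of $\Phi$ vanishes, and so does the cubic term, because $\Phi\ge0$. Hence $\varphi(r)=O(r^4)$.
\end{proof}

The number $\kappa$ is the \emph{\L ojasiewicz exponent} of $\Phi$, the least exponent for which $\Phi(u)/\|u\|^\kappa$ is bounded away from zero near $0$. It is invariant under linear changes of coordinates. For a smeary law it equals the smeariness exponent.

The next lemma is a second-order analogue of the characteristic exponent argument of \citet{KMP}.

\begin{lemma}[\textbf{An asymptotic Euler identity}]\label{lem:euler}
In the setting of Lemma~\ref{lem:flat}, fix $M,\epsilon>0$. Every sufficiently small $u$ with
\begin{equation}\label{eq:three}
\Phi(u)\le M\|u\|^\kappa,\quad
0<\|\nabla\Phi(u)\|\|u\|\le M\ip{\nabla\Phi(u)}{u},\quad
\|D^2\Phi(u)u\|\le M\|\nabla\Phi(u)\|
\end{equation}
satisfies $\ip{D^2\Phi(u)u}{u}>(\kappa-1-\epsilon)\ip{\nabla\Phi(u)}{u}$.
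\end{lemma}

\begin{proof}
The points that satisfy \eqref{eq:three} and violate the conclusion form a semianalytic set, since $\kappa$ is rational. Suppose that this set accumulates at $0$, and select an arc $u(s)$ in it. Write
\[
u(s)=s^ay+O(s^{a+1}),\qquad \nabla\Phi(u(s))=s^bz+O(s^{b+1}),\qquad y,z\ne0 .
\]
The second condition in \eqref{eq:three} gives $\ip zy>0$. Thus $\frac{d}{ds}\Phi(u(s))\sim a\ip zy s^{a+b-1}$, and $\Phi(u(s))\asymp s^{a+b}$. The first condition and Lemma~\ref{lem:flat} give $\Phi(u(s))\asymp s^{a\kappa}$. Hence $b/a=\kappa-1$.

By the third condition, $D^2\Phi(u(s))u(s)=s^bw+O(s^{b+1})$ for some vector $w$. Symmetry of the Hessian gives
\[
\bigl\langle D^2\Phi(u(s))u(s),\,u'(s)\bigr\rangle=\Bigl\langle u(s),\,\frac d{ds}\nabla\Phi(u(s))\Bigr\rangle .
\]
Comparing the coefficients of $s^{a+b-1}$, we get $a\ip wy=b\ip zy$. So along the arc the ratio $\ip{D^2\Phi(u)u}{u}/\ip{\nabla\Phi(u)}{u}$ tends to $\kappa-1$, which is a contradiction.
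\end{proof}

\begin{theorem}[\textbf{The $\chi^2$ limit holds exactly in the non-smeary regime}]\label{thm:iff}
Let $\mu$ satisfy Assumption~\ref{ass:A}.
\begin{enumerate}
\item If $H$ is nonsingular, then $T_n\toD\chi^2_m$.
\item Suppose that $H$ is singular and that $\Phi$ is real-analytic near $0$, with \L ojasiewicz exponent $\kappa\ge4$. Then, for $\xi\sim\mathcal N(0,1)$ and every $t>0$,
\begin{equation}\label{eq:tail}
\boxed{\liminf_{n\to\infty}\Pp(T_n>t)\ge\Pp\bigl((\kappa-1)\xi>\sqrt t\bigr).}
\end{equation}
In particular, no subsequence of $(T_n)$ converges in law to $\chi^2_m$, and the test over-rejects at all levels below a constant depending only on $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} Proposition~\ref{prop:exp}(3) with $\kappa=2$ gives $U_n=\Op(n^{-1/2})$. Since $D^2\Phi(u)u-\nabla\Phi(u)=o(\|u\|)$, formula \eqref{eq:main} gives $W_n=Z_n+\op(1)$, and then $T_n\toD\chi^2_m$.

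\textbf{Proof of (2).} Proposition~\ref{prop:exp}(3) applies by Lemma~\ref{lem:flat}. Pass to the coordinates $(4\Sigma)^{1/2}u$. This multiplies $Z_n$, $W_n$ and $\nabla\Phi$ by $(4\Sigma)^{-1/2}$. So we may assume that $\|\cdot\|_*=\|\cdot\|$ and $Z_n\toD\mathcal N(0,I_m)$. Take $\varphi$, $v$ and $e$ from Lemma~\ref{lem:flat} in these coordinates, and put $G_n:=\sqrt n\,\nabla\Phi(U_n)$.

Define $\rho_n$ by $\varphi(\rho_n)=\Phi(U_n)$. Then $\|U_n\|\le\rho_n$. Since $\Phi(U_n)=O(\|U_n\|^2)$, the radius $\rho_n$ tends to zero at a polynomial rate in probability. Thus $Q_n=\op(1)\rho_n$ uniformly on the ball of radius $\rho_n$. In the inequality $\Phi_n(U_n)\le\Phi_n(v(\rho_n))$ the two values of $\Phi$ cancel. Using also $G_n=Z_n+\op(1)$, we obtain
\begin{equation}\label{eq:compare}
\ip{G_n}{U_n}\ge\rho_n\bigl(\ip{Z_n}{e}-\op(1)\bigr).
\end{equation}

Fix $\tau>\tau'>\sqrt t/(\kappa-1)$ and $L>0$. Choose $\epsilon>0$ with $(\kappa-1-\epsilon)\tau'>\sqrt t+\epsilon$, and consider the event
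\[
A_n:=\{\ip{Z_n}{e}\ge\tau,\ \|Z_n\|\le L,\ T_n\le t\}.
\]
By \eqref{eq:main} and \eqref{eq:compare}, the following hold on $A_n$, outside an event of vanishing probability:
\[
\tau'\le\|G_n\|\le2L,\qquad
\tau'\|U_n\|\le\tau'\rho_n\le\ip{G_n}{U_n}\le2L\|U_n\|,\qquad
\|W_n\|\le\sqrt t+\epsilon .
\]
In particular $U_n\ne0$ and $\rho_n\le(2L/\tau')\|U_n\|$. So $U_n$ satisfies all three conditions in \eqref{eq:three}, with a deterministic $M$. As $U_n=\op(1)$, Lemma~\ref{lem:euler} gives
\[
\|W_n\|\ge\frac{\ip{W_n}{U_n}}{\|U_n\|}\ge(\kappa-1-\epsilon)\tau'>\sqrt t+\epsilon .
\]
This contradiction shows that $\Pp(A_n)\to0$. Letting $L\to\infty$ and $\tau\downarrow\sqrt t/(\kappa-1)$ proves \eqref{eq:tail}.

As $t\to\infty$, the right side of \eqref{eq:tail} is at least $\Pp(3\xi>\sqrt t)=e^{-t/18+o(t)}$, whereas $\Pp(\chi^2_m>t)=e^{-t/2+o(t)}$. This proves the last assertions.
\end{proof}

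\begin{remark}[\textbf{Relation with the known $\chi^2$ limit}]
Part (1) removes the support condition from Theorem~7.5 of \citet{PalA} and allows a positive density at $-N$. For the sample mean itself, central limit theorems allowing this are known; see \citet{HLW}. The restriction $m\ge2$ is necessary. On the circle $H_n=2$, while $H<2$ if the density is continuous and positive at $-N$; see the introduction of \citet{EH}.
\end{remark}

\section{Limit laws in the smeary and directionally smeary regimes}\label{sec:limit}

This section computes the exact asymptotic law of $T_n$ when $\Phi$ has a single order of growth in its degenerate directions. Without that hypothesis we prove only the bound \eqref{eq:tail}.

\subsection{The valley of the Fr\'echet function}

Suppose that $\Phi$ is $C^\infty$ near $0$ and that $\cV:=\ker H$ has dimension $k\ge1$. Write $u=(x,y)\in\cV\oplus\cV^\perp$, and let $A\succ0$ be the restriction of $H$ to $\cV^\perp$. By the implicit function theorem, the equation $\nabla_y\Phi(x,y)=0$ has a unique smooth solution $y=h(x)$ near $0$. It satisfies $h(0)=0$ and $Dh(0)=0$.

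\begin{definition}[\textbf{Valley and bending order}]
The graph of $h$ is the \emph{valley} of $\Phi$. Let $h_i$ be the homogeneous term of degree $i$ in the Taylor series of $h$. The \emph{bending order} $j\in\{2,3,\dots,\infty\}$ is the least $i$ with $h_i\not\equiv0$. If $k=m$, then $j=\infty$.
\end{definition}

\begin{assumption}[\textbf{Growth along the valley}]\label{ass:B}
The function $\Phi$ is $C^\infty$ near $0$, $k\ge1$, and
\[
f(x):=\Phi(x,h(x))=P(x)+O(\|x\|^{\kappa+1}),
\]
where $P$ is a homogeneous polynomial of degree $\kappa$ that is positive on $\cV\setminus\{0\}$.
\end{assumption}

Necessarily $\kappa$ is even and $\kappa\ge4$. For $k=m$, the assumption says that $\mu$ is smeary with exponent $\kappa$. For $k=1$, it holds automatically if $\Phi$ is analytic, because $f$ is then an analytic function of one variable with a strict minimum. We do not assume that $P$ is convex.

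Let $Z=(Z',Z'')\sim\mathcal N(0,4\Sigma)$, split along $\cV\oplus\cV^\perp$, and define
\[
Y:=\operatorname*{arg\,min}_{x\in\cV}\bigl\{P(x)-\ip{Z'}{x}\bigr\}.
\]
Every minimizer is a subgradient at $Z'$ of the convex conjugate of $P$, which is finite and hence differentiable almost everywhere. So $Y$ is almost surely unique. Moreover $\nabla P(Y)=Z'$, and $\nabla P$ maps null sets to null sets, so $Y$ has a density.

\subsection{Convergence or divergence of the statistic}

\begin{theorem}[\textbf{Limit law of the Hessian-corrected statistic}]\label{thm:limit}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold.
\begin{enumerate}
\item If $k=m$, then
\[
\boxed{T_n\toD(\kappa-1)^2\chi^2_m .}
\]
\item More generally, if $j\ge\kappa-1$, then
\[
T_n\toD T_\infty:=\bigl\|\bigl((\kappa-1)Z',\ Z''-(\kappa-2)Ah_{\kappa-1}(Y)\bigr)\bigr\|_*^2 .
\]
The limit is stochastically at least the independent sum $(\kappa-1)^2\chi^2_k+\chi^2_{m-k}$. The two have the same law if $j\ge\kappa$ and $Z',Z''$ are uncorrelated.
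\item If $j<\kappa-1$, then
\[
\boxed{n^{-1+j/(\kappa-1)}\,T_n\toD(j-1)^2\bigl\|\bigl(0,Ah_j(Y)\bigr)\bigr\|_*^2,}
\]
and the limit is almost surely positive. The rejection probability tends to one.
\end{enumerate}
In every case the test over-rejects asymptotically at each level $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
\textbf{Deterministic expansions.} Put $\eta:=y-h(x)$ and write $\Phi(x,y)=f(x)+\Psi(x,\eta)$. Then $\Psi(x,0)=0$, $\Psi_\eta(x,0)=0$ and $\Psi_{\eta\eta}(0,0)=A$. Near $0$ we therefore have
\[
\Psi\ge c\|\eta\|^2,\qquad \Psi_x,\Psi_{xx}=O(\|\eta\|^2),\qquad \Psi_{x\eta}=O(\|\eta\|).
\]
In particular $\Phi(u)\ge c'\|u\|^\kappa$ near $0$. By the chain rule,
\begin{equation}\label{eq:chain}
\nabla_y\Phi=\Psi_\eta=(A+o(1))\eta,\qquad
\nabla_x\Phi=\nabla f+\Psi_x-Dh^T\Psi_\eta=\nabla P(x)+o(\|x\|^{\kappa-1}+\|\eta\|).
\end{equation}

The vector $D^2\Phi(u)u$ is obtained by applying the Euler operator $\mathcal E:=\ip u\nabla$ to $\nabla\Phi$. We have $\mathcal Ex=x$ and
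\[
\mathcal E\eta=\eta-q(x),\qquad q(x):=Dh(x)x-h(x).
\]
The Taylor series of $q$ is $\sum_i(i-1)h_i$. Also $\mathcal E\nabla P=(\kappa-1)\nabla P$, and both $Dh$ and $\mathcal EDh$ vanish at $0$. Applying $\mathcal E$ to the exact expressions in \eqref{eq:chain} gives
\begin{equation}\label{eq:W}
D^2\Phi(u)u=\bigl((\kappa-1)\nabla P(x),\ A\eta-Aq(x)\bigr)+o\bigl(\|x\|^{\kappa-1}+\|\eta\|+\|q(x)\|\bigr).
\end{equation}

\textbf{The sample mean.} Let $r_n:=n^{-1/(2\kappa-2)}$, so that $r_n^{\kappa-1}=n^{-1/2}$. Write $U_n=(x_n,y_n)$, $Y_n:=x_n/r_n$ and $\eta_n:=y_n-h(x_n)$. Proposition~\ref{prop:exp}(3) shows that $(Y_n)$ is tight. By \eqref{eq:main} and \eqref{eq:chain},
\begin{equation}\label{eq:score}
\sqrt n\,A\eta_n=Z_n''+\op(1),\qquad \nabla P(Y_n)=Z_n'+\op(1).
\end{equation}
In particular $y_n=\op(r_n)$. For fixed $v\in\cV$, divide the inequality $\Phi_n(U_n)\le\Phi_n(r_nv,h(r_nv))$ by $r_n^\kappa$ and use $\Psi\ge0$. This gives
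\[
P(Y_n)-\ip{Z_n'}{Y_n}\le P(v)-\ip{Z_n'}{v}+\op(1).
\]
Every subsequential limit in law of $(Z_n,Y_n)$ satisfies the limiting inequality, almost surely, for all $v$ in a countable dense set. Uniqueness of $Y$ gives $(Z_n,Y_n)\toD(Z,Y)$.

\textbf{Proof of (1) and (2).} If $j\ge\kappa-1$, then $\sqrt n\,q(x_n)=(\kappa-2)h_{\kappa-1}(Y_n)+\op(1)$. The convergence to $T_\infty$ follows from \eqref{eq:main}, \eqref{eq:W} and \eqref{eq:score}. For $k=m$ the limit is $(\kappa-1)^2\|Z\|_*^2$, which is (1).

A block Cholesky factorization of $(4\Sigma)^{-1}$ gives matrices $J_1,J_2,J_3$, with $J_1$ and $J_2$ invertible, such that
\begin{equation}\label{eq:chol}
\|(a,b)\|_*^2=\|J_1a\|^2+\|J_2b+J_3a\|^2 .
\end{equation}
The vectors $\xi':=J_1Z'$ and $\xi'':=J_2Z''+J_3Z'$ are independent and standard normal, and
\[
T_\infty=(\kappa-1)^2\|\xi'\|^2+\bigl\|\xi''+(\kappa-2)\bigl(J_3Z'-J_2Ah_{\kappa-1}(Y)\bigr)\bigr\|^2 .
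\]
Given $\xi'$, the last term is a noncentral $\chi^2_{m-k}$ variable, so it dominates a central one. The noncentrality vanishes if $h_{\kappa-1}=0$ and $J_3=0$. The latter holds when $Z'$ and $Z''$ are uncorrelated.

\textbf{Proof of (3).} If $j<\kappa-1$, then $n^{-1/2}=o(r_n^j)$. So \eqref{eq:W} and \eqref{eq:score} give
\[
r_n^{-j}D^2\Phi(U_n)U_n\toD\bigl(0,-(j-1)Ah_j(Y)\bigr).
\]
Now apply \eqref{eq:main}, noting that $nr_n^{2j}=n^{1-j/(\kappa-1)}$. The limit is almost surely positive because $Y$ has a density and the zero set of $h_j$ is null.
\end{proof}

Part (3) has a simple geometric reading. The confidence ellipsoid lies along the tangent space of the valley at the sample mean, and its thickness is of order $n^{-1/2}$. This tangent space misses the origin by a distance of order $\|q(x_n)\|$. For $\kappa=4$ and $j=2$ that distance is of order $n^{-1/3}$, so the ellipsoid passes beside the true mean.

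For rotationally symmetric laws, \citet{PalA} also proposes a scalar estimator, which equals $H_n^{\mathrm{rot}}=m^{-1}\operatorname{trace}(H_n)I_m$. Let $T_n^{\mathrm{rot}}$ denote \eqref{eq:T} with $H_n^{\mathrm{rot}}$ in place of $H_n$.

\begin{corollary}[\textbf{The rotationally symmetric estimator}]\label{cor:rot}
If Assumptions~\ref{ass:A} and~\ref{ass:B} hold and $\mu$ is rotationally symmetric about $N$, then
\[
T_n^{\mathrm{rot}}\toD\Bigl(1+\frac{\kappa-2}m\Bigr)^2\chi^2_m .
\]
\end{corollary}

\begin{proof}
By symmetry $k=m$ and $P(x)=c\|x\|^\kappa$, so $\Delta P(x)\,x=(m+\kappa-2)\nabla P(x)$. By \eqref{eq:LHL}, $r_n^{2-\kappa}H_n=D^2P(Y_n)+\op(1)$. Together with \eqref{eq:score}, this gives $\sqrt n\,H_n^{\mathrm{rot}}U_n=m^{-1}(m+\kappa-2)Z_n+\op(1)$.
\end{proof}

\begin{expl}[\textbf{The Eltzner--Huckemann law}]\label{ex:EH}
Section~4 of \citet{EH} gives, on every $\Sm$, a mixture of $\delta_N$ and the uniform law on the southern hemisphere that has unique mean $N$ and is smeary with exponent $4$. For this law $T_n\toD9\chi^2_m$. On $\mathbb S^2$, the asymptotic sizes of the tests based on $T_n$ and $T_n^{\mathrm{rot}}$ are $\alpha^{1/9}$ and $\alpha^{1/4}$. For $\alpha=0.05$ these are about $0.72$ and $0.47$. Higher exponents also occur (Lemma~\ref{lem:poly}).
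\end{expl}

\begin{remark}[\textbf{Previous results on singular Wald statistics}]\label{rem:wald}
Nonstandard limits of Wald statistics are known when the estimator is asymptotically normal but the tested constraint is singular. There, homogeneity can make the test conservative \citep{DX}, and the statistic can diverge under the null \citep{DRZ}. In our problem the constraint is regular and the estimator is singular. The closest work of that kind is \citet{DHK}, on moment models identified at second order; see also \citet{HM}. The role of curvature under weak identification is studied by \citet{AM}.
\end{remark}

\begin{remark}[\textbf{Restoring the level}]
Under smeariness with known exponent, Theorem~\ref{thm:limit}(1) shows that dilating the Wald ellipsoid by the factor $\kappa-1$ gives exact asymptotic coverage, with no knowledge of $P$. In case (3) no constant dilation suffices. The score statistic $\|Z_n\|_*^2$, with $\Sigma$ estimated at $N$, is unaffected by smeariness, but it tests only that $N$ is a critical point. Other Hessian-free procedures are given by \citet{KO} and \citet{Miy}.
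\end{remark}

\section{Directionally smeary laws just beyond a hemisphere}\label{sec:ex}

This section shows that both cases (2) and (3) of Theorem~\ref{thm:limit} occur for smooth densities that avoid the cut locus. Directionally smeary laws with atoms were constructed by \citet{TEH}. \citet{PalB} gives densities supported just beyond a hemisphere that have a directionally smeary \emph{local} mean. We need a global mean and control of the bending order. We start from two antipodal point masses, whose means fill a parallel of latitude, and perturb them.

\begin{proposition}[\textbf{Curved and straight valleys}]\label{prop:ex}
Let $m\ge2$ and $\pi/2\le R<R_\ast<\pi$. There is a law on $\Sm$ with a smooth density, unique Fr\'echet mean $N$ and support in $B(N;R_\ast)$, which satisfies Assumption~\ref{ass:B} with $k=m-1$ and $\kappa=4$, and has the following property.
\begin{enumerate}
\item If $R>\pi/2$, then $j=2$. Hence $n^{-1/3}T_n$ has an almost surely positive limit in law.
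\item If $R=\pi/2$, then $j=\infty$ and $T_n\toD9\chi^2_{m-1}+\chi^2_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $o\in\Sm$ and a unit vector $e\perp o$, and let $\sigma$ be the reflection in $o^\perp$. Write $p=\cos r\,o+\sin r\,\omega$ with $\omega\perp o$ a unit vector, and put $z:=\ip\omega e$.

Let $\Xi$ be a random vector in $o^\perp$ with a smooth, compactly supported, even density and covariance $I+ee^T$, whose law is invariant under the orthogonal maps fixing $e$. For small $\varepsilon$ and $s$ in a bounded interval, set
\[
X':=\exp_o(\varepsilon\Xi+\varepsilon^2se),\qquad
\mu_{\varepsilon,s}:=\Bigl(1-\frac R\pi\Bigr)\operatorname{Law}(X')+\frac R\pi\operatorname{Law}(\sigma X').
\]
At $\varepsilon=0$, the Fr\'echet function $F$ of this law is $(r-R)^2$ plus a constant. So for small $\varepsilon$ all its minimizers lie in a fixed thin band around $\{r=R\}$. On this band $F$ is smooth in $(p,\varepsilon,s)$.

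The second-order expansion of the squared distance \citep[Section~2]{PalA} is
\[
d^2(\exp_ov,p)=r^2-2r\ip v\omega+r\cot r\,\|v\|^2+(1-r\cot r)\ip v\omega^2+O(\|v\|^3).
\]
For the reflected point, $r$ is replaced by $\pi-r$. Taking expectations gives
\[
F=\mathrm{const}+(r-R)^2+\varepsilon^2\bigl[c_0(r)+c_1(r)z^2-2sc_2(r)z\bigr]+O(\varepsilon^3)
\]
in every $C^l$ norm on the band. Here $c_2>0$, and $c_1>0$ because $r\cot r<1$ on $(0,\pi)$.

The function $F$ is uniformly convex in $r$, with a smooth minimizer $r(\omega)=R+O(\varepsilon^2)$. By symmetry, the minimum value depends on $\omega$ only through $z$. It equals
\[
\psi(z)=\mathrm{const}+\varepsilon^2\bigl[c_1(R)z^2-2sc_2(R)z+O(\varepsilon)\bigr].
\]
The remainder is $O(\varepsilon)$ in $C^2[-1,1]$. Indeed, it is a smooth even periodic function of $\arccos z$, so its $l$-th Chebyshev coefficient is $O(\varepsilon l^{-6})$, while the $l$-th Chebyshev polynomial has $C^2$ norm $O(l^4)$.

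Consequently, for small $\varepsilon>0$ and all $s\in[0,2c_1(R)/c_2(R)]$, we have $\psi''>0$ on $[-1,1]$. Moreover $\psi'(1)$ has opposite signs at the two endpoints of this interval. Choose $s$ with $\psi'(1)=0$. Then $\psi(z)-\psi(1)\asymp(1-z)^2$ on $[-1,1]$. So $F$ has a unique minimizer, at $\omega=e$ and $r=r(e)$, and we rotate it to $N$. On the band,
\begin{equation}\label{eq:ex}
F(p)-F(N)\asymp\|\omega-e\|^4+(r-r(\omega))^2 .
\end{equation}
The support lies within $R+O(\varepsilon)$ of $N$.

By symmetry, $r(\omega)$ is stationary at $e$. Hence $\cV=\ker H$ is the tangent space at $N$ to the parallel $\{r=r(e)\}$, and $k=m-1$. In the normal coordinates $(x,y)$ at $N$, both $\|x\|$ and $\|\omega-e\|$ are comparable to the distance from the meridian $\{\omega=e\}$. The hypersurface $\{r=r(\omega)\}$ is locally a graph over $\cV$. So \eqref{eq:ex} gives $f(x)=\min_y\Phi(x,y)\asymp\|x\|^4$, which is Assumption~\ref{ass:B} with $\kappa=4$.

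As $\varepsilon\to0$, the Taylor polynomial of degree three of $\Phi$ converges to that of $(r-R)^2$ at a point of $\{r=R\}$. There $r-R=y+\frac12\cot R\,\|x\|^2+O(\|u\|^3)$, so this polynomial is $y^2+\cot R\;y\|x\|^2$. Hence $h_2(x)\to-\frac12\cot R\,\|x\|^2$. If $R>\pi/2$, it follows that $j=2$ for small $\varepsilon$.

If $R=\pi/2$, the law is invariant under $\sigma$. Then $\sigma$ fixes the unique mean and acts by $y\mapsto-y$. So $h=0$, and $Z'$ and $Z''$ are uncorrelated. In both cases the limit follows from Theorem~\ref{thm:limit}.
\end{proof}

\begin{corollary}[\textbf{A gap in the asymptotic size on $\mathbb S^2$}]\label{cor:S2}
Let $\mu$ be absolutely continuous on $\mathbb S^2$, with unique Fr\'echet mean $N$ and no mass near $-N$. Then $\Pp(T_n>\chi^2_{2,1-\alpha})$ converges. The limit is $\alpha$ if $H$ is nonsingular. Otherwise it is at least
\[
\Pp\bigl(9\xi_1^2+\xi_2^2>\chi^2_{2,1-\alpha}\bigr)=\frac1\pi\int_0^\pi\alpha^{1/(5+4\cos\theta)}\,d\theta ,
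\]
where $\xi_1,\xi_2$ are independent standard normal variables. This bound, which is about $0.466$ for $\alpha=0.05$, is attained, and so is the value $1$.
\end{corollary}

\begin{proof}
Under these hypotheses, the average of $D^4\Phi(0)[w,w,w,w]$ over unit vectors $w$ is negative \citep[Propositions~3.3 and~4.2(i)]{PalB}. If $H$ were zero, then $\Phi\ge0$ would force the cubic term to vanish and the quartic term to be nonnegative. Hence $k\le1$.

If $k=0$, apply Theorem~\ref{thm:iff}(1). If $k=1$, then Assumption~\ref{ass:B} holds by analyticity, and Theorem~\ref{thm:limit} applies. The variable $T_\infty$ has no atoms, as one sees by conditioning on $\xi'$. The integral formula follows from polar coordinates, and Proposition~\ref{prop:ex} provides the two extreme cases.
\end{proof}

\section{The sharp modulation threshold under finite sample smeariness}\label{sec:threshold}

Exact smeariness is a boundary case. This section shows that the test already fails well inside the non-smeary regime, and locates the transition in terms of the modulation.

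Let $\mathcal P_K$ be the class of laws that satisfy Assumption~\ref{ass:A} with constant $K$ and for which $D^2\Phi$ is $K$-Lipschitz on $\cB$. Given $R_\ast<\pi$ and a positive lower bound on $\Sigma$, a single class $\mathcal P_K$ contains all laws with unique mean $N$ and support in $B(N;R_\ast)$ that obey this bound. No lower bound on $H$ is imposed.

We begin with a standard peeling estimate.

\begin{lemma}[\textbf{Tail bound from global growth}]\label{lem:peel}
Suppose that $F_\mu(p)-F_\mu(N)\ge a\,d^\kappa(p,N)$ on $\Sm$, with $a>0$ and $\kappa\ge2$. Then, for all $n$ and all $\rho>0$,
\[
\Pp\bigl(d(\hat\mu_n,N)>\rho\bigr)\le C_m\bigl(\sqrt n\,a\rho^{\kappa-1}\bigr)^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb G_n:=\sqrt n(F_n-F_\mu)$. The functions $d^2(\cdot,x)$ are $2\pi$-Lipschitz, so by Hoeffding's inequality $\mathbb G_n$ has sub-Gaussian increments with respect to a multiple of $d$. Chaining \citep[Corollary~2.2.5]{vdVW} gives
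\[
\E\sup_{d(p,N)\le2\rho}|\mathbb G_n(p)-\mathbb G_n(N)|^4\le C_m\rho^4 .
\]
If $\rho<d(\hat\mu_n,N)\le2\rho$, then $|\mathbb G_n(\hat\mu_n)-\mathbb G_n(N)|\ge\sqrt n\,a\rho^\kappa$. Apply Markov's inequality and sum over the radii $2^i\rho$, $i\ge0$.
\end{proof}

\begin{theorem}[\textbf{The $\sqrt n$ threshold for the modulation}]\label{thm:threshold}
Let $m\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Fix $K$, and let the $n$-th sample be drawn from $\mu^{(n)}\in\mathcal P_K$. Then
\[
\boxed{m_n(\mu^{(n)})=o(\sqrt n)\quad\Longrightarrow\quad T_n\toD\chi^2_m .}
\]
\item Fix $R_\ast\in(\pi/2,\pi)$. There are $K$ and a family $\mathcal F\subset\mathcal P_K$ of Type~I FSS laws, with smooth densities, positive definite Hessians and supports in $B(N;R_\ast)$, such that the following holds. For every $c>0$ there are laws $\mu^{(n)}\in\mathcal F$, defined for large $n$, with
\[
\sup_{l\ge1}m_l(\mu^{(n)})\le c\sqrt n
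\qquad\text{and}\qquad
\Pp(T_n>\chi^2_{m,1-\alpha})\to\beta(c)>\alpha .
\]
Moreover $\beta(c)\to1$ as $c\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} We have $\E\|U_n\|^2\le\pi^2m_n/n=o(n^{-1/2})$. So $\sqrt n\|U_n\|^2=\op(1)$, and Proposition~\ref{prop:exp}(2) applies. The Lipschitz condition gives $\|D^2\Phi(u)u-\nabla\Phi(u)\|\le K\|u\|^2/2$. Hence $W_n=Z_n+\op(1)$, and $T_n\toD\chi^2_m$.

\textbf{Proof of (2).} Let $\mu_0$ be the law of Proposition~\ref{prop:ex}(1), with its objects $\Phi_0$, $\cV$, $A$ and $h_2\not\equiv0$. Let $\nu$ be a law with a smooth density, rotationally symmetric about $N$ and supported in $B(N;\pi/8)$. Its mean is unique \citep{Afsari}, so it is $N$. Its Hessian is $\gamma I_m$, with $\gamma>0$ because $r\cot r>0$ for $r<\pi/2$. By compactness, $F_\nu(p)-F_\nu(N)\ge a\,d^2(p,N)$ on $\Sm$ for some $a>0$.

Let $\mathcal F$ consist of the laws
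\[
\mu_\lambda:=(1-\lambda)\mu_0+\lambda\nu,\qquad 0<\lambda\le\tfrac12 .
\]
They lie in one class $\mathcal P_K$, and their functions $\Phi_\lambda$ are bounded in $C^4(\cB)$. Their Hessians are
\[
H_\lambda=\operatorname{diag}\bigl(\gamma\lambda I_{m-1},\ (1-\lambda)A+\gamma\lambda\bigr)\succ0 .
\]
Since $F_{\mu_\lambda}(p)-F_{\mu_\lambda}(N)\ge a\lambda\,d^2(p,N)$, Lemma~\ref{lem:peel} gives
\[
\sup_{l\ge1}m_l(\mu_\lambda)\le C_0\lambda^{-2},\qquad \sup_{l\ge1}\E\|\sqrt l\,U_l\|^3<\infty,
\]
with $C_0$ independent of $\lambda$. For fixed $\lambda$, the classical central limit theorem holds by \eqref{eq:main}. Thus $\mu_\lambda$ has a density, avoids the cut locus, has a positive definite Hessian, and satisfies the classical limit theorem with bounded third moments. By Theorem~5.4 of \citet{PalA}, it is Type~I FSS.

Put $b:=c/C_0$, and let $\mu^{(n)}:=\mu_\lambda$ with $\lambda^{-2}=b\sqrt n$. The required bound on the modulation holds, and it gives $U_n=\Op(n^{-1/4})$. Let $S(u):=\frac12D^3\Phi_0(0)[u,u,\cdot]$. Up to errors $O(\lambda\|u\|^2+\|u\|^3)$, Taylor's formula gives $\nabla\Phi_\lambda(u)=H_\lambda u+S(u)$ and $D^2\Phi_\lambda(u)u=H_\lambda u+2S(u)$. Hence, by \eqref{eq:main},
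\begin{equation}\label{eq:two}
\sqrt n\bigl(H_\lambda U_n+S(U_n)\bigr)=Z_n+\op(1),\qquad
W_n=Z_n+\sqrt n\,S(U_n)+\op(1).
\end{equation}

Write $U_n=(x_n,y_n)$. The $\cV^\perp$-component of the first equation gives $y_n=\Op(n^{-1/2})$. So we may replace $S(U_n)$ by $S(x_n,0)$ in \eqref{eq:two}. We claim that
\[
S(x,0)=(0,-Ah_2(x)).
\]
The first component vanishes because the restriction of $\Phi_0$ to $\cV$ is nonnegative and has no quadratic term, and hence no cubic term. The second component is read off from the quadratic terms of the identity $\nabla_y\Phi_0(x,h(x))=0$.

The $\cV$-component of the first equation in \eqref{eq:two} now gives $n^{1/4}x_n=\sqrt b\,\gamma^{-1}Z_n'+\op(1)$. Therefore
\[
W_n\toD\bigl(Z',\ Z''-b\gamma^{-2}Ah_2(Z')\bigr),
\]
where $Z$ is the Gaussian vector associated with $\mu_0$. In the notation of \eqref{eq:chol},
\[
T_n\toD\|\xi'\|^2+\bigl(\xi''-b\gamma^{-2}J_2Ah_2(Z')\bigr)^2 .
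\]
The shift of $\xi''$ is a function of $\xi'$, is proportional to $b$, and is almost surely nonzero. Condition on $\xi'$. The limit has no atoms, and it exceeds $\chi^2_{m,1-\alpha}$ with probability strictly greater than $\alpha$. This probability tends to one as $b\to\infty$.
\end{proof}

\begin{remark}[\textbf{Centrally symmetric laws}]
Suppose that the laws in (1) are invariant under the geodesic reflection at $N$, and that their functions $\Phi$ are bounded in $C^4(\cB)$. Then $D^2\Phi(u)u-\nabla\Phi(u)=O(\|u\|^3)$, and the same proof needs only $m_n=o(n^{2/3})$. Here $o$ cannot be replaced by $O$, because the law of Example~\ref{ex:EH} has $m_n=O(n^{2/3})$ by Lemma~\ref{lem:peel}. The failure at order $\sqrt n$ is thus an effect of asymmetry. It cannot appear in rotationally symmetric designs, such as the simulations of \citet{PalA}.
\end{remark}

\section{The two-sample statistic under unequal smeariness}\label{sec:two}

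Consider independent samples of sizes $n_1,n_2$ from laws $\mu_1,\mu_2$. Put $n:=n_1+n_2$, and assume that $n_1/n$ has a limit in $(0,1)$. The statistic of Theorem~7.7 of \citet{PalA} is
\[
T_{n_1,n_2}:=D^T\Bigl(\frac{\widehat\Gamma_1}{n_1}+\frac{\widehat\Gamma_2}{n_2}\Bigr)^{-1}D,
\qquad
\widehat\Gamma_i:=4\widehat H_i^{-1}\widehat\Sigma_i\widehat H_i^{-1},
\]
with the value $0$ if an inverse does not exist. Here $D$ is the difference of the logarithms of the two sample means. These logarithms, the group-wise Hessians $\widehat H_i$ and the group-wise covariances $\widehat\Sigma_i$ are all taken at the \emph{pooled} sample mean. This choice of base point can reverse the failure found above.

\begin{proposition}[\textbf{Collapse of the two-sample statistic}]\label{prop:two}
Let $\mu_1,\mu_2$ satisfy Assumption~\ref{ass:A}, with the same mean $N$. Suppose that their functions $\Phi$ are smooth near $0$, with Taylor series starting with positive definite forms of degrees $\kappa_1>\kappa_2\ge2$. Then $T_{n_1,n_2}\to0$ in probability.
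\end{proposition}

\begin{proof}
Put $a_i:=n^{-1/(2\kappa_i-2)}$, so that $a_2=o(a_1)$. By Proposition~\ref{prop:exp}(3), the $i$-th sample mean is within $\Op(a_i)$ of $N$.

Let $U^0$ be the logarithm at $N$ of the pooled mean. Uniform convergence of the empirical Fr\'echet functions gives $U^0=\op(1)$. Let $\Phi_{1,n},\Phi_{2,n}$ be the functions of Proposition~\ref{prop:exp}(1) for the two groups. Lemma~\ref{lem:sep} applies to the pooled sample. So, with probability tending to one, $U^0$ minimizes $n_1\Phi_{1,n}+n_2\Phi_{2,n}$, and near $U^0$ each $\Phi_{i,n}$ agrees up to a constant with the lifted empirical Fr\'echet function of its group.

The proof of Proposition~\ref{prop:exp}(3) now gives $U^0=\Op(a_2)$. Hence $D=\Op(a_1)$, and
\[
\|\widehat H_1\|\le C\bigl(\|D^2\Phi_{1,n}(U^0)\|+\|\nabla\Phi_{1,n}(U^0)\|\bigr)
=\Op\bigl(a_2^{\kappa_1-2}+n^{-1/2}\log^2n\bigr)=\op(a_1^{\kappa_1-2}).
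\]
As in Proposition~\ref{prop:exp}(2), $\widehat\Sigma_1$ converges in probability to a positive definite matrix. Since $\widehat\Gamma_2\succeq0$,
\[
T_{n_1,n_2}\le\frac{n_1}4\,\|\widehat\Sigma_1^{-1}\|\,\|\widehat H_1\|^2\|D\|^2=\op(na_1^{2\kappa_1-2})=\op(1).\qedhere
\]
\end{proof}

\appendix
\section{Two auxiliary facts}\label{app}

\citet{PalA} sets his statistic to zero when $H_n$ is singular. The first lemma shows that this convention does not affect our results for laws with densities, nor Example~\ref{ex:EH}.

\begin{lemma}[\textbf{Invertibility of the plug-in Hessian}]\label{lem:inv}
The matrix $H_n$ is almost surely invertible on the event that at least one observation is drawn from the absolutely continuous part of $\mu$.
\end{lemma}

\begin{proof}
Suppose that $X_1$ has a density, and condition on the other observations. A sample mean is never antipodal to an observation \citep{LB}, so $\sum_i\log_{\hat\mu_n}X_i=0$. Thus $X_1=\Lambda(\hat\mu_n)$, where $\Lambda(p):=\exp_p(-\sum_{i\ge2}\log_pX_i)$ is smooth away from finitely many points. Near $\hat\mu_n$ we have $\log_p\Lambda(p)+\sum_{i\ge2}\log_pX_i=0$. Differentiating at $\hat\mu_n$ gives
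\[
(d\log_{\hat\mu_n})_{X_1}\circ d\Lambda=\tfrac n2H_n .
\]
So if $H_n$ is singular, then $X_1$ is a critical value of $\Lambda$. By Sard's theorem this has probability zero.
\end{proof}

\begin{lemma}[\textbf{Every even exponent occurs}]\label{lem:poly}
For $m\ge2$ and even $\kappa\ge4$, there is a rotationally symmetric law on $\Sm$, with a positive polynomial density and unique mean $N$, that is smeary with exponent $\kappa$.
\end{lemma}

\begin{proof}
By the Funk--Hecke formula, the integral operator with kernel $d^2$ acts on spherical harmonics of degree $l$ by a scalar. Up to a nonzero factor, this scalar is the $l$-th Gegenbauer coefficient of $\arccos^2(-t)=(\pi/2+\arcsin t)^2$. All Taylor coefficients of this function are positive. The $l$-th Gegenbauer coefficient of $t^i$ is nonnegative, and it is positive for $i=l$. So none of the scalars vanishes.

Hence $(1-\ip pN)^{\kappa/2}$ is, up to an additive constant, the image of a zonal polynomial with integral zero. Adding a small positive multiple of this polynomial to the uniform density gives the required law.
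\end{proof}

\end{document}
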